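\documentclass[letter]{jpsj2}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}_{\rm b}}
\newcommand{\Pg}{\mathbb{P}_{\rm g}}
\newcommand{\tp}{{\mathsf T}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\eop}{\hfill$\square$\par}

\title{Parallel Dynamics of the Continuous Hopfield Model over Polynomially Many Time Steps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\inst{}
\abst{
We study the Hopfield model with $N$ neurons and $\alpha N$ binary patterns over a number of time steps $T$ that grows as a power of $N$.
The states lie in $[-1,1]$, the local fields carry Gaussian noise of strength $\eta\le1$, and the updating rule is otherwise arbitrary.
For $T/\eta^2\le N^{1/4-\gamma}$ with fixed $\gamma>0$, we prove that the law of the whole trajectory is close in total variation to that of an effective Gaussian process, a finite-size form of the generating functional analysis.
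From this we obtain an explicit bound on the overlap that any updating rule can reach from a random cue within this time.
For $\eta\ge N^{-1/9}$, the bound gives the sharp critical loading rate for retrieval with arbitrarily few errors, and a non-monotonic network retrieves at every smaller loading rate in a bounded number of steps.
}
\kword{generating functional analysis, statistical neurodynamics, continuous Hopfield model, universality, basin of attraction}

\begin{document}
\maketitle

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

Many algorithms in information theory multiply a vector by a fixed random matrix, apply a nonlinear function, and repeat.
Multiuser detectors derived from belief propagation \cite{Kabashima2003,Tanaka2005} and associative memories \cite{Hopfield1982} are of this kind.
Their dynamics is usually analyzed by sending the system size $N$ to infinity at a fixed number of time steps.
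An actual system has a finite size and may run for much longer.
If its dynamics amplifies small differences, effects of order $1/N$ can become macroscopic after about $\ln N$ steps.
One would like to know whether the limits of performance found for the infinite system still apply after that time.

The Hopfield model is the standard setting for this question.
Gardner {\it et al.} calculated the first steps of its parallel dynamics \cite{Gardner1987}.
Amari and Maginu \cite{Amari1988} and Okada \cite{Okada1995} developed the statistical neurodynamics (SND).
Mimura applied the generating functional analysis (GFA) to an arbitrary transfer function, and showed that the SND results from dropping the retarded self-interaction \cite{Mimura}.
Morita \cite{Morita1993} and Yoshizawa {\it et al.} \cite{Yoshizawa1993} found that non-monotonic transfer functions enlarge the storage capacity, and Kabashima and Mimura recently analyzed such networks with the GFA \cite{Kabashima2025}.

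Rigorous results of this type come from the theory of approximate message passing.
Bayati and Montanari treated Gaussian matrices for a fixed number of steps \cite{Bayati2011}.
Bayati {\it et al.} \cite{Bayati2015} and Wang {\it et al.} \cite{Wang2022} extended this to non-Gaussian matrices, and Dembo {\it et al.} proved universality for Langevin dynamics on a fixed time interval \cite{Dembo2021}.
Han proved universality for smooth componentwise rules up to $o((\ln N/\ln\ln N)^{1/3})$ steps \cite{Han2024}.
Li and Wei reached polynomially many steps for particular algorithms with Gaussian matrices \cite{Li2022}.
Celentano {\it et al.} \cite{Celentano2020} and Montanari and Wu \cite{Montanari2022} determined the best componentwise algorithm for Gaussian noise, and Dudeja {\it et al.} did so for rotationally invariant noise \cite{Dudeja2024}, all for a fixed number of iterations.
Simchowitz {\it et al.} \cite{Simchowitz2018} and Braverman {\it et al.} \cite{Braverman2020} proved lower bounds for arbitrary algorithms that use matrix-vector products with Gaussian or Gaussian Wishart matrices.
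As far as we know, no previous result covers general dynamics with binary patterns beyond logarithmic times.

In this study, we treat every updating rule with bounded states for polynomially many steps.
We assume neither smoothness nor stability, but we do need a small noise in the local fields.
Theorem \ref{th:tv} shows that the patterns not being retrieved can be replaced by Gaussian ones, in total variation, over this whole period.
Theorem \ref{th:bound} then bounds the overlap, and Theorem \ref{th:attain} shows that the bound is attained at each fixed time.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

\bigskip
We fix a loading rate $\alpha>0$ and store $P=n+1$ patterns, where $n=\lfloor\alpha N\rfloor$.
The pattern to be retrieved, $\xi=\xi^1$, has independent uniform components in $\{\pm1\}$.
We collect the others in the $N\times n$ matrix $X=N^{-1/2}(\xi^2,\dots,\xi^P)$ and put
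\begin{equation}
J=\frac1N\xi\xi^\tp+XX^\tp-\frac PN I. \label{eq:J}
\end{equation}
In the {\it binary model}, all the pattern components are independent uniform signs, so that $J$ is the Hebbian matrix with zero diagonal.
In the {\it Gaussian model}, the components of $\xi^2,\dots,\xi^P$ are independent standard normal variables, while $\xi$ remains binary.
We write $\Pb$ and $\Pg$ for probabilities in the two models.
The cue $c\in\{\pm1\}^N$ is obtained by flipping each component of $\xi$ independently with probability $(1-m_0)/2$, where $0\le m_0<1$.

By a {\it network} we mean any sequence of measurable maps $F_t$, which generates states and local fields by
\begin{equation}
\sigma(t)=F_t\bigl(c,u(0),\dots,u(t-1),\Omega\bigr)\in[-1,1]^N,\qquad
u(t)=J\sigma(t)+\eta z(t). \label{eq:net}
\end{equation}
Here the $z(t)$ are independent standard normal vectors, $0<\eta\le1$, and $\Omega$ is independent randomness available to the network.
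The maps may depend on $N$, $\alpha$, $m_0$ and $\eta$.
The overlap is $m(t)=\xi\cdot\sigma(t)/N$.
The {\it trajectory} consists of $\xi$, $c$, $\sigma(0),\dots,\sigma(T)$ and $u(0),\dots,u(T-1)$, with $T\ge1$.

The choice $\sigma(0)=c$, $\sigma_i(t+1)=f(u_i(t))$ is the model of ref.~\cite{Mimura} with noise added, for any measurable $f$ with $|f|\le1$.
Equation (\ref{eq:net}) also allows leaky neurons, Onsager corrections, and arbitrary computations that involve all neurons and their histories.
Parallel Glauber dynamics at inverse temperature $\beta\ge1$ is covered as well.
Its logistic noise has the law of $\mathcal KZ/\beta$, where $Z$ is standard normal and $\mathcal K$ is an independent Kolmogorov variable \cite{Stefanski1991}.
Since $\mathcal K<1/\ln N$ has probability $\exp[-\Theta((\ln N)^2)]$, this dynamics agrees with a network having $\eta=1/(\beta\ln N)$, apart from an event that is negligible over polynomial times.

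Some noise is needed for this setting to be meaningful.
With $\eta=0$, the single state $\sigma_j=(2P+1)^{-j}$ would reveal all of $J$ in the binary model.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_p$ the $L^p$ norm.
Constants $C$ do not depend on $N$, $T$, $\eta$ or the network.
We call a probability {\it negligible} if it is $O(N^{-D})$ for every $D$.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

\bigskip
We first carry out the average over the disorder.
As in the GFA, we work with the path probability and do not follow individual paths.

\begin{theorem}\label{th:tv}
For every $p\ge1$ there is $C=C(\alpha,p)$ such that, for all large $N$, every network with $T/\eta^2\le N^{1/4}$, and every event $\mathcal A$ determined by the trajectory,
\begin{equation}
\Pb(\mathcal A)^{1/p}\le\Pg(\mathcal A)^{1/p}+C\Bigl(\frac T{\eta^2}\Bigr)^2\frac{(\ln N)^5}{\sqrt N}. \label{eq:tv}
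\end{equation}
In particular, if $T/\eta^2\le N^{1/4-\gamma}$ for a fixed $\gamma>0$, the total variation distance between the two laws of the trajectory tends to zero.
\end{theorem}

\noindent{\it Proof.}
The argument is a variant of Lindeberg's replacement method \cite{Chatterjee2006}.
We interpolate between the two models, and show that the derivative of the path probability is governed by a martingale.
There are four steps.

(i) The replacement would fail if the state came close to one of the other patterns, so we add a monitor.
Before $u(t)$ is generated, the monitor observes $X^\tp\sigma(t)+z'(t)$, where $z'(t)$ is a new standard normal vector.
If a component exceeds $K=\ln N$ in absolute value, it raises an alarm.
From then on, including the current step, $J\sigma(t)$ is replaced by $0$ in eq.~(\ref{eq:net}).
The network does not see the monitor, so its dynamics is unchanged until the alarm.

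In the Gaussian model the alarm has negligible probability.
Indeed, the unmonitored trajectory depends on $X$ only through $XX^\tp$, and $XO$ has the law of $X$ for every orthogonal $O$.
Hence $X^\tp\sigma(t)$ has a rotationally invariant law in $\mathbb R^n$.
Its length is at most $\sqrt N\|X\|$, and $\|X\|\le C_0$ except with exponentially small probability.
Each component therefore exceeds $K/2$ with negligible probability, and the same is true of $z'(t)$.

Let $\mathcal A'$ be the union of $\mathcal A$ and the alarm, in the monitored system.
Then $\Pb(\mathcal A)\le\Pb(\mathcal A')$, and $\Pg(\mathcal A')$ exceeds $\Pg(\mathcal A)$ by a negligible amount at most.
It suffices to compare the probabilities of $\mathcal A'$.

(ii) Write $X_{i\mu}=x_\nu/\sqrt N$ with $\nu=(i,\mu)$.
Let the $x_\nu$ be independent with law $\pi_\theta=\theta\pi_1+(1-\theta)\pi_0$, where $\pi_1$ is uniform on $\{\pm1\}$ and $\pi_0$ is standard normal with density $\varphi$.
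The first three moments of $\pi_0$ and $\pi_1$ agree.
For smooth $\psi$ with polynomially bounded derivatives, Taylor's formula thus gives
\begin{equation}
\int\psi\,d(\pi_1-\pi_0)=\int\psi^{(4)}(y)\kappa(y)\,dy,\qquad
\kappa(y)=\frac16\int(x-|y|)_+^3\,d(\pi_1-\pi_0)(x).
\end{equation}
We have $|\kappa|\le C\varphi$, because the contribution of $\pi_1$ vanishes for $|y|\ge1$ and $\int_0^\infty r^3\varphi(|y|+r)\,dr\le2\varphi(y)$.
Consequently $\kappa(y)\,dy=\omega(y)\,\pi_\theta(dy)$, where $\omega=\kappa/[(1-\theta)\varphi]$ outside $\{\pm1\}$ and $\omega(\pm1)=0$.
In particular, $|\omega|\le C/(1-\theta)$.

The monitored system makes $2T$ observations.
After division of the fields by $\eta$, each is a normal vector with unit covariance, whose mean depends on $x$ and on the past.
Given $(\xi,c,\Omega)$, let $\mathcal L_r(x)$ be the joint density of the first $r$ observations.
With the observed values held fixed, we expand in the single variable $x_\nu$:
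\begin{equation}
\frac{\mathcal L_r(x+d\,e_\nu)}{\mathcal L_r(x)}=\sum_{k\ge0}d^k H^{(k)}_\nu(r).
\end{equation}
All the states are then fixed numbers, so no derivative of $F_t$ occurs.
The means are polynomials in $x$ whose coefficients are bounded uniformly in the observations, which justifies differentiation under the integral sign.
The probability $\phi(\theta)$ of $\mathcal A'$ under $\pi_\theta$ therefore satisfies
\begin{equation}
\phi'(\theta)=\E[\mathbf 1_{\mathcal A'}\mathcal S],\qquad
\mathcal S=24\sum_\nu\omega(x_\nu)H^{(4)}_\nu(2T). \label{eq:score}
\end{equation}

(iii) We now bound $\mathcal S$.
When $x_\nu$ is changed by $d$, the mean of an observation changes by $dA_\nu+d^2B_\nu$.
For a field before the alarm,
\begin{equation}
A_\nu=\frac{(X^\tp\sigma)_\mu e_i+\sigma_iXe_\mu}{\eta\sqrt N},\qquad B_\nu=\frac{\sigma_ie_i}{\eta N}.
\end{equation}
For the monitor, $A_\nu=\sigma_ie_\mu/\sqrt N$ and $B_\nu=0$.
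For a field after the alarm, both vanish.
Let $G_A$ and $G_B$ be the Gram matrices of the vectors $A_\nu$ and $B_\nu$.
For a field and an $N\times n$ array $\beta=(\beta_\nu)$, we have
$\sum_\nu\beta_\nu A_\nu=(\beta X^\tp\sigma+X\beta^\tp\sigma)/(\eta\sqrt N)$, so that $\|G_A\|\le4\|X\|^2/\eta^2$.
Also $\|G_B\|\le n/(\eta N)^2$.

Let $\mathcal B$ be the event that $\|X\|>C_0$ or that some component of some $z'(t)$ exceeds $K$ in absolute value.
For large $C_0$ it has negligible probability, uniformly in $\theta$, since the $x_\nu$ are centered and uniformly sub-Gaussian.
Outside $\mathcal B$, we have $|(X^\tp\sigma)_\mu|\le2K$ before the alarm.
Hence, outside $\mathcal B$, every observation satisfies
\begin{equation}
\|G_A\|\le\Lambda,\quad|A_\nu|^2\le\frac\Lambda N,\quad
\|G_B\|\le\frac{\Lambda^2}N,\quad|B_\nu|^2\le\frac{\Lambda^2}{N^2},
\qquad\text{with }\Lambda=\frac{CK^2}{\eta^2}. \label{eq:Lambda}
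\end{equation}

Suppose for the moment that eq.~(\ref{eq:Lambda}) always holds, and let $p\ge2$.
We condition on $x$ throughout.
If $z$ is the noise of the $r$th observation, the likelihood ratio for a shift $\Delta$ of its mean is
$\exp(\Delta\cdot z-|\Delta|^2/2)=\sum_j{:}(\Delta\cdot z)^j{:}/j!$, where the colons denote Wick products.
It follows that
\begin{equation}
H^{(k)}_\nu(r)-H^{(k)}_\nu(r-1)=\sum_{k'=1}^kH^{(k-k')}_\nu(r-1)\,W^{(k')}_\nu,\qquad
W^{(k)}_\nu=\sum_{j+2l=k}\frac{{:}(A_\nu\cdot z)^j(B_\nu\cdot z)^l{:}}{j!\,l!}, \label{eq:rec}
\end{equation}
with $H^{(0)}_\nu=1$ and $H^{(k)}_\nu(0)=0$ for $k\ge1$.
Each $W^{(k)}_\nu$ has mean zero given the past, so the $H^{(k)}_\nu$ are martingales.

Given the past, the second moment of $\sum_\nu\beta_\nu\,{:}(A_\nu\cdot z)^j(B_\nu\cdot z)^l{:}$ is at most
$(j+l)!\,\beta^\tp(G_A^{\circ j}\circ G_B^{\circ l})\beta$, where $\circ$ is the entrywise product.
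Schur's inequality for positive semidefinite matrices states that $\|G\circ G'\|\le\|G\|\max_\nu G'_{\nu\nu}$.
Together with eq.~(\ref{eq:Lambda}), it gives $\|G_A^{\circ j}\circ G_B^{\circ l}\|\le N(\Lambda/N)^{j+2l}$ whenever $j+l\ge1$.
For Gaussian polynomials of degree at most four, the $L^p$ norm is at most $C$ times the $L^2$ norm \cite{Janson1997}.
Thus, given the past and for $1\le k\le4$,
\begin{equation}
\|W^{(k)}_\nu\|_p^2\le C\Bigl(\frac\Lambda N\Bigr)^k,\qquad
\Bigl\|\sum_\nu\beta_\nu W^{(k)}_\nu\Bigr\|_p^2\le CN\Bigl(\frac\Lambda N\Bigr)^k\sum_\nu\beta_\nu^2. \label{eq:W}
\end{equation}

Put $\delta=T\Lambda/N$, so that $T(\Lambda/N)^k\le\delta^k$ for $k\ge1$.
We use Burkholder's inequality in the form $\|\sum_rd_r\|_p^2\le C\sum_r\|d_r\|_p^2$ for martingale differences $d_r$.
The first bound in eq.~(\ref{eq:W}) and induction on $k$ give $\|H^{(k)}_\nu(r)\|_p^2\le C\delta^k$.
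The second bound, with $\beta_\nu=\omega(x_\nu)H^{(4-k)}_\nu(r-1)$, then gives
\begin{equation}
\|\mathcal S\|_p^2\le C\sum_{k=1}^4TN\Bigl(\frac\Lambda N\Bigr)^k\frac{Nn\,\delta^{4-k}}{(1-\theta)^2}
\le\frac C{(1-\theta)^2}\frac{(T\Lambda)^4}N. \label{eq:Sbound}
\end{equation}

To remove the temporary assumption, define $\mathcal S'$ by eqs.~(\ref{eq:score}) and (\ref{eq:rec}), but set all $A_\nu$ and $B_\nu$ to zero at any observation where eq.~(\ref{eq:Lambda}) fails.
Whether it fails is determined by $x$ and the past.
Hence $\mathcal S'$ obeys eq.~(\ref{eq:Sbound}), and $\mathcal S=\mathcal S'$ outside $\mathcal B$.
Moreover, eq.~(\ref{eq:Lambda}) always holds if $\Lambda$ is replaced by $CN(1+\|X\|)^2/\eta^2$.
The same calculation therefore gives $\|\mathcal S\|_{2p}\le N^C/(1-\theta)$.
By H\"older's inequality, $(1-\theta)\|\mathcal S\mathbf 1_{\mathcal B}\|_p$ is smaller than every power of $N$.
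So eq.~(\ref{eq:Sbound}) holds for $\mathcal S$ itself after averaging over $x$.
It also holds for $1\le p<2$, by monotonicity of the norms.

(iv) Equation (\ref{eq:score}) implies $|\phi'|\le\phi^{1-1/p}\|\mathcal S\|_p$.
Integrating from $\theta=0$ to $\theta_1=1-N^{-p-2}$, we obtain
\begin{equation}
\phi(\theta_1)^{1/p}\le\phi(0)^{1/p}+C(T\Lambda)^2N^{-1/2}\ln N.
\end{equation}
At $\theta_1$, the probability that any $x_\nu$ is drawn from $\pi_0$ is at most $\alpha N^{-p}$.
Hence $\phi(1)\le\phi(\theta_1)+\alpha N^{-p}$, and eq.~(\ref{eq:tv}) follows.
The case $p=1$ gives the total variation bound.
\eop

\medskip
The exponent $1/4$ cannot be raised above $1/2$, even for fixed $\eta$.
To see this, let the $\sigma(t)$ be independent uniform sign vectors and put $\psi_i(t)=\sigma_i(t)u_i(t)$.
Given $J$, the vectors $\psi(t)$ are independent, with mean $(J_{ii})_i$ and a covariance of operator norm at most $2\|J\|^2+1$.
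The average of $\psi(t)\cdot\psi(t')$ over $t\ne t'$ thus estimates $\sum_iJ_{ii}^2$ with variance $O(1/T+N/T^2)$.
This sum is zero in the binary model and tends to $2\alpha$ in the Gaussian model, so $T\gg\sqrt N$ steps distinguish the two.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

\bigskip
In the Gaussian model, the disorder can be integrated out at finite $N$.
Let $T<\min(n,N)$.
Choose orthonormal vectors $q_1,\dots,q_T$ such that $q_{t+1}$ is a measurable function of $\sigma(0),\dots,\sigma(t)$, and $\sigma(t)$ lies in the span of $q_1,\dots,q_{t+1}$.
Let $\Pi_k$ be the projection onto the span of $q_1,\dots,q_k$.
Take $g_k\sim\mathcal N(0,I/N)$, and take $\chi_k>0$ such that $N\chi_k^2$ is chi-square with $n-k+1$ degrees of freedom.
These variables are independent of each other and of $(\xi,c,\Omega,z)$.
We put
\begin{equation}
w_k=\chi_kq_k+(I-\Pi_k)g_k.
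\end{equation}
The following is a known consequence of Gaussian conditioning \cite{Bayati2011,Braverman2020,Lu2021}.

\begin{lemma}\label{lem:eff}
In the Gaussian model, the law of the trajectory is unchanged if each product $XX^\tp q_k$ is replaced by $\sum_{j\le k}(q_k\cdot w_j)w_j$.
\end{lemma}

\noindent{\it Proof.}
Let $\tilde q_1,\tilde q_2,\dots$ be the Gram--Schmidt basis of $X^\tp q_1,X^\tp q_2,\dots$.
Condition on $(\xi,c,\Omega,z)$ and on $X^\tp q_j$ and $X\tilde q_j$ for $j<k$.
These data determine $q_k$.
By induction, the block of $X$ between the orthogonal complements of $\{q_j\}_{j<k}$ and $\{\tilde q_j\}_{j<k}$ still has independent $\mathcal N(0,1/N)$ entries.
Hence
\begin{equation}
X^\tp q_k=\sum_{j<k}(q_k\cdot X\tilde q_j)\tilde q_j+\chi_k\tilde q_k,
\end{equation}
where $\chi_k$ has the stated law.
The vector $X\tilde q_k$ is orthogonal to $q_j$ for $j<k$, has component $\chi_k$ along $q_k$, and is a new Gaussian vector in the remaining directions.
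It can therefore be represented as $w_k$, and the block that remains is again independent and Gaussian.
Applying $X$ to the last display proves the claim.
\eop

\medskip
We arrive at the effective process
\begin{align}
u(t)={}&m(t)\xi+\sum_{k\le t+1}(\sigma(t)\cdot w_k)(I-\Pi_k)g_k \nonumber\\
&+\Bigl[\sum_{k\le t+1}(\sigma(t)\cdot w_k)\chi_kq_k-\frac PN\sigma(t)\Bigr]+\eta z(t). \label{eq:eff}
\end{align}
Its first three terms are the signal, the crosstalk noise and the retarded self-interaction of the GFA, with coefficients evaluated on the finite system.
By Theorem \ref{th:tv}, eq.~(\ref{eq:eff}) describes the binary model up to a vanishing error in total variation when $T/\eta^2\le N^{1/4-\gamma}$.

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

\bigskip
We next ask how large the overlap can become.
Consider one component $(\xi_1,c_1)$ of the pattern and the cue, and put $h=\tanh^{-1}m_0$.
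Let $Y_s=s\xi_1+B_s$, where $B_s$ is an independent Brownian motion.
The posterior mean of $\xi_1$, given $c_1$ and the path of $Y$ up to time $s$, is $\tanh(Y_s+hc_1)$.
We define
\begin{align}
M(s)&=\E|\tanh(Y_s+hc_1)|,\qquad \mathcal E(s)=1-\E\tanh^2(Y_s+hc_1),\\
\Phi(s)&=\E\bigl[(1+s)\tanh(Y_s+hc_1)-Y_s\bigr]^2=1+s-(1+s)^2\mathcal E(s). \label{eq:Phi}
\end{align}
The expression in square brackets is the posterior mean of $\xi_1-B_s=(1+s)\xi_1-Y_s$, which explains the last equality.
Both posterior means are martingales in $s$, so the continuous functions $M$ and $\Phi$ are nondecreasing.
We also have $M(s)<1$ and $M(s)\to1$ as $s\to\infty$.
Finally, let
\begin{equation}
s_0=0,\qquad s_{t+1}=\Phi(s_t)/\alpha. \label{eq:st}
\end{equation}

\begin{theorem}\label{th:bound}
Fix $\alpha$, $m_0$ and $\epsilon,D>0$.
Consider either
\par\noindent{\rm(a)} the binary model with $T/\eta^2\le N^{1/4-\gamma}$ for a fixed $\gamma>0$, or
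\par\noindent{\rm(b)} the Gaussian model with $\eta\ge1/N$ and $T=o(N/\ln N)$.
\par\noindent
If a fixed $s>0$ satisfies $\Phi(s)<\alpha s$, then for all large $N$ and every network,
\begin{equation}
\mathbb P\Bigl(\max_{t\le T}|m(t)|>M(s)+\epsilon\Bigr)\le N^{-D}.
\end{equation}
Whether or not such an $s$ exists, for each fixed $t\le T$ we have $\mathbb P(|m(t)|>M(s_t)+\epsilon)\le N^{-D}$ for all large $N$ and every network.
\end{theorem}

\noindent{\it Proof.}
Case (a) follows from case (b), applied with a larger $D$, and from eq.~(\ref{eq:tv}) with $p>D/\gamma$.
For case (b), fix $b,\epsilon'>0$ and consider any sequence with
\begin{equation}
0\le b_t\le b,\qquad b_{t+1}\ge\Phi(b_t)/\alpha+\epsilon'. \label{eq:barrier}
\end{equation}
We show that $|m(t)|\le M(b_t)+\epsilon/2$ for all $t\le T$, except with probability $O(N^{-D})$.
The first assertion follows with $b_t=s$.
The second follows by stopping at the given fixed time, and taking $b_0=0$ and equality in the second condition of eq.~(\ref{eq:barrier}), with $\epsilon'$ small.
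The constant in $O(N^{-D})$ is removed by increasing $D$.

The idea is that the network sees $\xi$ only through Gaussian channels and $2T$ further numbers.
Once rounded, these numbers carry only $o(N)$ bits.

(i) We use the process of Lemma \ref{lem:eff}.
Put $v=\xi/\sqrt N$ and $a_k=q_k\cdot v$, and define $\rho_k$ recursively by
\begin{equation}
\chi_k\rho_k=q_k\cdot\Bigl(v-\sum_{j<k}\rho_jg_j\Bigr). \label{eq:rho}
\end{equation}
Let $y_k=\rho_kv+g_k$ and $S_t=\sum_{k\le t}\rho_k^2$.
Since $q_k\cdot w_j=q_k\cdot g_j$ for $j<k$ and $q_k\cdot w_k=\chi_k$, eq.~(\ref{eq:rho}) says that $a_k=\sum_{j\le k}(q_k\cdot w_j)\rho_j$.
Therefore, with $\tilde y_j=w_j+\rho_jv$,
\begin{align}
\Bigl(J+\frac PNI\Bigr)q_k&=\chi_k\tilde y_k+\sum_{j<k}(q_k\cdot y_j-\rho_ja_k)\tilde y_j,\nonumber\\
\tilde y_j&=\chi_jq_j+(I-\Pi_j)y_j+\rho_j\sum_{l\le j}a_lq_l. \label{eq:answer}
\end{align}
Given the $q_j$, the right-hand sides involve $\xi$ only through the $y_j$, $\rho_j$ and $a_j$.

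(ii) Put $L=b+5(1+b)/\alpha$.
Let $\hat\rho_k$ and $\hat a_k$ be the multiples of $N^{-D-5}$ nearest to $\rho_k$ and $a_k$, and let $\hat y_k=\hat\rho_kv+g_k$.
The {\it rounded process} computes $u(t)$ from eq.~(\ref{eq:answer}) with $\hat\rho$, $\hat a$ and $\hat y$ as long as $S_{t+1}\le L$, and uses the exact values afterwards.

Except with exponentially small probability, $|g_k|\le2$ and $|\chi_k-\sqrt\alpha|\le\epsilon_1$ for all $k$, where $\epsilon_1>0$ is a small constant chosen below.
On this event, rounding changes the first line of eq.~(\ref{eq:answer}) by at most $CT^{3/2}N^{-D-5}$.
Since $\sum_k|\sigma(t)\cdot q_k|\le\sqrt{TN}$, it changes the conditional mean of $u(t)$ by at most $CN^{-D-5/2}$.
A shift $\Delta$ changes a normal law with covariance $\eta^2I$ by at most $|\Delta|/\eta$ in total variation.
Summing over $t$, we see that the rounded and exact processes differ by $O(N^{-D})$ in total variation.
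It suffices to treat the rounded process.

(iii) Now fix a {\it deterministic} list $(\hat\rho_k,\hat a_k)_{k\le T}$ of multiples of $N^{-D-5}$, with $|\hat a_k|\le2$ and $\sum_k\hat\rho_k^2\le L+1$.
Run the network using this list and $\hat y_k=\hat\rho_kv+g_k$ in eq.~(\ref{eq:answer}), on the same probability space.
In this run, $\sigma(t)$ and $q_1,\dots,q_{t+1}$ are measurable with respect to the $\sigma$-field $\mathcal F_t$ generated by $c,\Omega,z,\chi$ and $\hat y_1,\dots,\hat y_t$.
Put
\begin{equation}
\hat S_t=\sum_{k\le t}\hat\rho_k^2,\qquad
Y=\sqrt N\sum_{k\le t}\hat\rho_k\hat y_k,\qquad
V_t=v-\sum_{k\le t}\hat\rho_kg_k=\frac{(1+\hat S_t)\xi-Y}{\sqrt N}.
\end{equation}
The triples $(\xi_i,c_i,Y_i)$ are independent copies of the scalar channel at $s=\hat S_t$.
Given $\mathcal F_t$, the $\xi_i$ are independent with means $\tanh(Y_i+hc_i)$.

We claim that each of the following holds except with probability $Ce^{-c'N}$, where $c'>0$ does not depend on $t$ or on the list:
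\begin{gather}
|m(t)|\le M(\hat S_t)+\epsilon_1,\qquad |V_t|^2\le2(1+\hat S_t), \label{eq:ev1}\\
\sum_{k\le t+1}\hat\rho_k\,q_k\cdot V_{k-1}\le\sqrt{\hat S_{t+1}\Phi(\hat S_t)}+\epsilon_1\qquad(t<T). \label{eq:ev2}
\end{gather}
For the first inequality, we apply Hoeffding's inequality to $\xi\cdot\sigma(t)$ given $\mathcal F_t$, and then to the average of $|\tanh(Y_i+hc_i)|$.
The second holds because $|V_t|^2$ is an average of independent subexponential variables with mean $1+\hat S_t$.

For eq.~(\ref{eq:ev2}), put $R_j=\sum_{k\le j}\hat\rho_kq_k$, so that $|R_j|^2=\hat S_j$.
The left-hand side equals
\begin{equation}
R_{t+1}\cdot\E[V_t|\mathcal F_t]+R_{t+1}\cdot\bigl(V_t-\E[V_t|\mathcal F_t]\bigr)+\sum_{j\le t}\hat\rho_j\,R_j\cdot g_j.
\end{equation}
By eq.~(\ref{eq:Phi}), $|\E[V_t|\mathcal F_t]|^2$ is an average of independent subexponential variables with mean $\Phi(\hat S_t)$.
So the Cauchy--Schwarz inequality bounds the first term as required.
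The second term is small by Hoeffding's inequality, because $R_{t+1}$ is $\mathcal F_t$-measurable.
In the third, $R_j$ is determined before $g_j$ is used, so this term is a centered normal variable with variance at most $(L+1)^2/N$.
This proves the claim.

There are only $e^{O(T\ln N)}=e^{o(N)}$ lists.
Hence eqs.~(\ref{eq:ev1}) and (\ref{eq:ev2}) hold simultaneously for all lists and all $t$, except with exponentially small probability.

(iv) On this event and that of step (ii), we prove $S_t\le b_t$ for the rounded process by induction, starting from $S_0=0$.
Suppose that $S_t\le b_t$.
Up to the choice of $\sigma(t)$ and $q_{t+1}$, the rounded process coincides with the run of every list that begins with its own first $t$ rounded pairs.
Equation (\ref{eq:ev1}) therefore gives $|m(t)|\le M(b_t)+\epsilon_1+o(1)$.

Together with eq.~(\ref{eq:rho}), it also gives $\rho_{t+1}^2\le5(1+b)/\alpha$ if $\epsilon_1$ is small.
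Thus $S_{t+1}\le L$, and the first $t+1$ rounded pairs, padded with zeros, form an admissible list.
For this list, eq.~(\ref{eq:rho}) shows that the left-hand side of eq.~(\ref{eq:ev2}) is $\sum_{k\le t+1}\chi_k\rho_k^2+o(1)$.
We obtain
\begin{equation}
\sqrt\alpha\,S_{t+1}\le\sqrt{S_{t+1}\Phi(b_t)}+(L+1)\epsilon_1+o(1),
\end{equation}
with $o(1)$ uniform in $t$.
It follows that $S_{t+1}\le\Phi(b_t)/\alpha+C\sqrt{\epsilon_1}$, where $C$ does not depend on $\epsilon_1$.
For small $\epsilon_1$ this is at most $b_{t+1}$, which completes the induction.
\eop

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

\bigskip
To see that the bound is the right one, we give a network that attains it.
Put $\lambda_t=\Phi(s_t)/(1+s_t)$.
Starting from $y(0)=x(-1)=0$, consider the componentwise iteration
\begin{align}
x(t)&=(1+s_t)\tanh\bigl(y(t)+hc\bigr)-y(t),\nonumber\\
\alpha\,y(t+1)&=Jx(t)+\lambda_t\bigl[y(t)+x(t-1)\bigr]. \label{eq:opt}
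\end{align}

\begin{theorem}\label{th:attain}
Consider the binary model with $m_0>0$ and $N^{-1/9}\le\eta\le1$.
Fix $t\ge1$ and $\epsilon>0$.
There is a network which, at a time bounded independently of $N$, has overlap at least $M(s_t)-\epsilon$ with probability tending to one.
If $\eta\to0$, this time can be taken to be $t$.
\end{theorem}

\noindent{\it Proof.}
By Theorem \ref{th:tv}, it suffices to treat the Gaussian model.
We use the state evolution theorem of Bayati and Montanari \cite{Bayati2011} in the following form.
Let $x_i(t)=\psi_t(\zeta_i(t),\xi_i,c_i)$, with $\psi_t$ Lipschitz in its first argument, and let
\begin{equation}
r(t)=X^\tp x(t)-\frac{d_t}\alpha r(t-1),\qquad\zeta(t+1)=\frac1\alpha Xr(t)-x(t),
\end{equation}
where $\zeta(0)=r(-1)=0$ and $d_t$ is the limiting mean of $\partial_\zeta\psi_t$.
Then the empirical law of $(\zeta_i(t+1),\xi_i,c_i)$ converges, together with its second moments.
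In the limit, $\zeta$ is independent of $(\xi_1,c_1)$ and is centered normal, with variance equal to the limiting mean of $\psi_t^2/\alpha$.

Take for $\psi_t$ the first line of eq.~(\ref{eq:opt}), with $y(t)$ replaced by $s_t\xi+\zeta(t)$.
By induction, the limiting variance of $\zeta(t)$ is $s_t$.
Direct calculation then gives $d_t=(1+s_t)\mathcal E(s_t)-1=-\lambda_t$ and $\xi\cdot x(t)/N\to\lambda_t$.
Eliminating $r$, we find
\begin{equation}
\alpha\zeta(t+1)=(XX^\tp-\alpha I)x(t)+\lambda_t[\zeta(t)+x(t-1)].
\end{equation}
Since $\alpha s_{t+1}=\lambda_t+\lambda_ts_t$, the vector $s_t\xi+\zeta(t)$ satisfies eq.~(\ref{eq:opt}) up to an error of norm $o(\sqrt N)$.
The iteration is Lipschitz and $\|J\|$ is bounded with high probability, so $|y(t)-s_t\xi-\zeta(t)|=o(\sqrt N)$.
Therefore $\sgn(y(t)+hc)$ has limiting overlap $M(s_t)$.

To put the iteration in the form of eq.~(\ref{eq:net}), we use as the state $x/R$, clipped to $[-1,1]$, and multiply the field by $R$.
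For large fixed $R$, the clipping error divided by $\sqrt N$ is arbitrarily small, because second moments converge.
The noise contributes about $R\eta$ on the same scale.
This vanishes if $\eta\to0$, and otherwise it is made small by presenting each state a bounded number of times and averaging.
Lipschitz continuity controls the accumulated error over the fixed number of steps.
The last state is $\sgn(y(t)+hc)$, and its overlap changes little because the limiting law of its argument has a density.
\eop

\medskip
We now evaluate these results in some typical cases.
Define the critical loading rate by
\begin{equation}
\alpha_c(m_0)=\inf_{s>0}\frac{\Phi(s)}s.
\end{equation}

\begin{corollary}\label{cor}
Consider the binary model, and fix $\gamma>0$.
\par\noindent{\rm(i)} If $\alpha>\alpha_c(m_0)$, there is $\epsilon>0$ such that, for every network with $T/\eta^2\le N^{1/4-\gamma}$, we have $\max_{t\le T}|m(t)|\le1-\epsilon$ except with negligible probability.
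\par\noindent{\rm(ii)} If $\alpha<\alpha_c(m_0)$ and $\eta\ge N^{-1/9}$, then for every $\epsilon>0$ some network reaches overlap $1-\epsilon$ in a bounded number of steps, with probability tending to one.
\par\noindent{\rm(iii)} We have $\alpha_c(m_0)\le1$, with equality for $m_0\ge0.96$.
As $m_0\to0$, $\alpha_c(m_0)\sim(9/2)^{1/3}m_0^{4/3}$.
\par\noindent{\rm(iv)} Suppose that the cue is independent of the patterns.
Then for all $\alpha,\epsilon>0$ and every network with $T/\eta^2\le N^{1/4-\gamma}$, except with negligible probability,
\begin{equation}
\max_{t\le T}\ \max_{1\le\mu\le P}\ |\xi^\mu\cdot\sigma(t)|/N\le\epsilon.
\end{equation}
\end{corollary}

\noindent{\it Proof.}
Part (i) is Theorem \ref{th:bound}.
In part (iii), eq.~(\ref{eq:Phi}) gives $\Phi(s)\le1+s$, so $\alpha_c\le1$.
With $U=Y_s+hc_1$, we have
\begin{equation}
\mathcal E(s)\le\E\frac1{\cosh U}=\E e^{-\xi_1U}=\sqrt{1-m_0^2}\,e^{-s/2}.
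\end{equation}
Hence $(1+s)^2\mathcal E(s)\le16e^{-3/2}\sqrt{1-m_0^2}$.
For $m_0\ge0.96$ this is less than one, so $\Phi(s)\ge s$ and $\alpha_c=1$.

For small $s$ and $m_0$, Taylor expansion gives
\begin{equation}
\Phi(s)=m_0^2\,[1+O(s)]+\tfrac23s^3+O(s^4). \label{eq:expand}
\end{equation}
A cue can only increase $\Phi$, and without a cue $\Phi(s)/s$ is bounded away from zero on every interval $[s',\infty)$ with $s'>0$.
The infimum is thus asymptotically that of $m_0^2/s+2s^2/3$, which is $(9/2)^{1/3}m_0^{4/3}$.
Equation (\ref{eq:expand}) also shows that $\alpha_c(0)=0$.

In part (ii) we therefore have $m_0>0$, so $s_1=m_0^2/\alpha>0$ and $s_{t+1}\ge(\alpha_c/\alpha)s_t$.
Thus $s_t\to\infty$, and Theorem \ref{th:attain} applies.

In part (iv), eq.~(\ref{eq:expand}) with $m_0=0$ gives $\Phi(s)<\alpha s$ for all small $s$, and $M(s)\to0$ as $s\to0$.
We apply Theorem \ref{th:bound} to each pattern in turn and sum the $P$ probabilities.
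\eop

%~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~~

\bigskip
These results also bear on the relation between the GFA and the SND.
The retarded self-interaction in eq.~(\ref{eq:eff}) is a linear combination of states that the network has itself produced.
It changes the path of a given network, but the limit set by eq.~(\ref{eq:st}) depends only on the signal and the Gaussian crosstalk, which are the terms that the SND keeps.
The optimal iteration (\ref{eq:opt}) cancels the self-interaction, so the Gaussian assumption of the SND is exact for $y(t)$ as $N\to\infty$.
Its transfer function is non-monotonic for $s_t>0$.
After both input and output are divided by $s_t$, it tends to $\sgn(y)-y$ as $s_t\to\infty$, which is a piecewise linear neuron of the type studied by Yoshizawa {\it et al.} \cite{Yoshizawa1993}.
The fixed-point equation $\Phi(s)=\alpha s$ is formally that of the algorithm of Dudeja {\it et al.} \cite{Dudeja2024} for Wishart noise.
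What Theorem \ref{th:bound} adds is that, for binary patterns, neither polynomially many steps nor global computation can carry a network past a point where $\Phi(s)<\alpha s$.

In summary, we proved that the continuous Hopfield model with bounded states and noisy local fields follows the effective process (\ref{eq:eff}) in total variation for $T/\eta^2\le N^{1/4-\gamma}$, whatever its updating rule.
Within this time, no rule retrieves a pattern with arbitrarily few errors above the loading rate $\alpha_c(m_0)$, and no rule finds any stored pattern from an uninformative cue.
We have not treated strictly noiseless dynamics.
We also do not claim that the coefficients of eq.~(\ref{eq:eff}) stay close to the $N=\infty$ solution of the GFA, since that depends on the stability of the solution.
The best exponent in Theorem \ref{th:tv} lies between $1/4$ and $1/2$.
Whether the bound on the overlap lasts for nearly $N$ steps in the binary model, as it does in the Gaussian model, remains open.

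\end{document}
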